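# Sharp Uncertainty Principles for Communication Compression with Many Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Safaryan, Shulgin and Richtárik proved that encoding a $d$-dimensional vector with $b$ bits and normalized variance $\alpha$ forces $\alpha\cdot4^{b/d}\ge1$. In distributed learning, $n$ workers compress simultaneously and the server needs only their average. We strengthen the principle in this setting, allowing correlated compressors and any joint decoder. For contractive compression, we replace the constant $1$ by an explicit function of $n$ and $\alpha$. In high dimensions it is *optimal within a factor $e^2/4<1.85$*, and for many workers it has order $\alpha^2e^{1/\alpha}$. For unbiased compression, we replace $4^{b/d}\ge1+\frac1\omega$ by $4^{b/d}\ge(1+\frac1{k\omega})^k$, where $k\in[1,n]$ measures how well disagreement among the workers is averaged out. A compressor built from tight fusion frames *attains this bound asymptotically* whenever $k$ is an integer or $k(n-k)\ge n$.

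## 1 Introduction

In a round of distributed or federated training, each worker sends one compressed vector to a server, which estimates the average of the uncompressed vectors. The cost of the round is the total number $b$ of bits, and its usefulness depends on the error of the estimate.

### 1.1 Compressing one vector

The uncertainty principle (UP) of Safaryan, Shulgin and Richtárik [1] states that

$$\alpha\cdot4^{b/d}\ge1\qquad\text{and}\qquad\frac{\omega}{\omega+1}\cdot4^{b/d}\ge1\tag{1}$$

for $\alpha$-contractive operators and for unbiased operators with variance $\omega$, respectively. Albasyoni et al. [2] showed that the first bound is tight up to $O(\log d)$ bits on the unit sphere. For several workers, (1) accounts only for the case in which all of them hold the same vector.

### 1.2 Compressing an average

Suresh et al. [3] proved that the minimax squared error for averaging $n$ vectors of the unit ball is $\Theta(\min\{1,d/b\})$, provided that $b\le tnd$ and $n\ge1/t$ for a small constant $t$. Szlendak, Tyurin and Richtárik [4] introduced the two-parameter *AB inequality* for correlated unbiased compressors, along with permutation compressors. Lower bounds that depend on the disagreement among workers were obtained for scalars in [5].

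The sharpest earlier bounds we know come from the quadratic Gaussian CEO problem [6, 7, 8]. That theory and its coding schemes were applied to gradient aggregation in [9, 10]. There, the code is designed for a *known* correlation between the inputs. A compressor has to work for every correlation, and we quantify the cost of this requirement. Table 1 compares the bounds.

**Table 1.** The contractive column shows the limit $n\to\infty$ for $\alpha\le\frac12$. The parameters $\gamma$ and $k$ are defined in Section 2.2. Achieved values are limits as $d\to\infty$.

| | Contractive: $\alpha\cdot4^{b/d}$ | Unbiased: $4^{b/d}$ |
|---|---|---|
| Lower bound (1) | $1$ | $1+\frac1\omega$ |
| CEO lower bound, best correlation | at most $e^{1/\alpha-2/\sqrt\alpha+1}$ | at most $e^{1/\gamma}(1+\frac1\omega)$ |
| **Lower bound (new)** | $4\alpha^2e^{1/\alpha-2}$ | $(1+\frac1{k\omega})^k$ |
| **Achieved (new)** | $\alpha^2e^{1/\alpha-\alpha}$ | $(1+\frac1{k\omega})^k$, for $k$ as in Theorem 5 |
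| Achieved by independent optimal compressors | $\alpha e^{1/\alpha-1}$ | $(1+\frac1{n\omega})^n$ |

### 1.3 Contributions

**Stronger Uncertainty Principles.** Theorems 1 and 2 hold for all $n$, $d$ and $b$, and reduce to (1) when $n=1$. The proof tests one compressor on a continuum of input correlations and *adds up* the resulting costs. For fixed $\gamma>0$ and $\omega\to0$, this multiplies the leading term of both earlier bounds on $b$ by $k$.

**Fusion Frame Compression.** We construct an unbiased compressor that meets the new bound for integer $k$ and for all real $k$ with $k(n-k)\ge n$.

**Layered Compression.** We construct a contractive compressor within $0.443d+o(d)$ bits of the lower bound. This gap is the total over all workers, and its leading term is independent of $n$ and $\alpha$.

We leave open the exact contractive constant for $n\ge2$ and $\alpha<\frac12$, and exact tightness for the remaining values of $k$. Our constructions use shared randomness and are not computationally efficient.

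## 2 Uncertainty principle for distributed compression operators

Worker $i$ holds $x_i\in\mathbb R^d$. For $x=(x_1,\dots,x_n)$, put

$$\bar x=\frac1n\sum_ix_i,\qquad \mathrm{Sq}(x)=\frac1n\sum_i\|x_i\|^2,\qquad \mathrm{Var}(x)=\mathrm{Sq}(x)-\|\bar x\|^2.$$

We write $\mathcal G(t)$ for the law $\mathcal N(0,\frac tdI_d)$, whose expected squared norm is $t$.

**Definition 1 (Distributed Compressions).** A distributed compression $\mathcal C$ consists of a shared random variable $W$ independent of the inputs, messages $M_i=f_i(x_i,W)$, and an output $\mathcal C(x)\in\mathbb R^d$ determined by $M=(M_1,\dots,M_n)$ and $W$. Given $W$, each message lies in a prefix-free set of binary words. Its *number of bits* $b$ is the expected total length of the messages when every input has law $\mathcal G(1)$.

Private randomness can be included in $W$. The number $b$ does not depend on the joint law of the inputs. It is at most the worst-case length, so our lower bounds apply to that length too.

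### 2.1 UP for biased compressions

**Definition 2 (Biased Compressions).** For $\alpha\in(0,1)$, the class $\mathbb B_n(\alpha)$ consists of the distributed compressions with $\mathbb E\|\mathcal C(x)-\bar x\|^2\le\alpha\,\mathrm{Sq}(x)$ for all $x$.

For $s\in(\alpha,1)$, define the weight

$$\eta_n(s)=\frac{(n-1/s)_+}{n-1+(1-s)(1/\alpha-1/s)}\in[0,1].$$

**Theorem 1.** *Every $\mathcal C\in\mathbb B_n(\alpha)$ satisfies*

$$\alpha\cdot4^{b/d}\ge e^{L_n(\alpha)},\qquad L_n(\alpha)=\int_\alpha^1\eta_n(s)\Big(\frac1\alpha-\frac2s\Big)_+ds.\tag{2}$$

This is strictly stronger than (1) whenever $n\ge2$ and $\alpha<\frac12$. In all other cases (1) is asymptotically tight, by Theorem 6. As $n\to\infty$ we have $\eta_n\to1$, which gives the entry in Table 1.

### 2.2 UP for unbiased compressions

**Definition 3 (Unbiased Compressions).** For $\omega>0$ and $\gamma\in[0,1]$, the class $\mathbb U_n(\omega,\gamma)$ consists of the distributed compressions such that, for all $x$,

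$$\mathbb E\,\mathcal C(x)=\bar x,\qquad\mathbb E\|\mathcal C(x)-\bar x\|^2\le\omega\,\mathrm{Sq}(x)+\gamma\,\mathrm{Var}(x).$$

This is the AB inequality of [4], with $A=\omega+\gamma$ and $B=\gamma$.

**Theorem 2.** *Every $\mathcal C\in\mathbb U_n(\omega,\gamma)$ satisfies*

$$\Big(\frac{k\omega}{k\omega+1}\Big)^k\cdot4^{b/d}\ge1,\qquad k=\frac n{1+(n-1)\gamma}.\tag{3}$$

### 2.3 UP for a general error profile

Both theorems follow from one inequality. For $\rho\in[0,1]$, take $X_i=Z+N_i$, where $Z\sim\mathcal G(\rho)$ and $N_1,\dots,N_n\sim\mathcal G(1-\rho)$ are independent. Put

$$u=\frac{1-\rho}n,\qquad s=\rho+u=\mathbb E\|\bar X\|^2.$$

**Theorem 3.** *Let $\tau\colon[0,1]\to[0,\infty)$ be continuous, and put $j=\tau/(1+u\tau)$. Suppose that a distributed compression satisfies, for every $\rho$,*

$$\inf_{\lambda\in\mathbb R}\mathbb E\|\lambda\,\mathcal C(X)-\bar X\|^2\le\frac s{1+s\tau(\rho)}.\tag{4}$$

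*Then, for every $\rho_0\in[0,1]$,*

$$\ln4^{b/d}\ge\ln\big(1+\rho_0j(\rho_0)\big)+\int_{\rho_0}^1j(\rho)\,d\rho.\tag{5}$$

If $\tau$ is frozen at its value at $\rho_0$, then (5) becomes $4^{b/d}\ge(1+s\tau)(1+u\tau)^{n-1}$. This is the known sum-rate bound of the symmetric CEO problem [6, 7, 8], and the estimate $(1+u\tau)^{n-1}\le e^{(1-s)\tau}$ gives the CEO row of Table 1. Our gain comes from the growth of $\tau$ with $\rho$.

## 3 Compression with fusion frames

Let $b^*_{\mathbb B}$ and $b^*_{\mathbb U}$ be the infima of $b$ over $\mathbb B_n(\alpha)$ and $\mathbb U_n(\omega,\gamma)$. From now on, asymptotic notation refers to $d\to\infty$ with all other parameters fixed.

### 3.1 Sending noisy vectors

Both constructions first separate the scale. Fix a small $\epsilon>0$. Worker $i$ sends the smallest integer power $r_i^2$ of $1-\epsilon$ that is at least $\|x_i\|^2/(1-\epsilon)$, and sets $z_i=x_i/r_i$. If $x_i=0$, it uses $r_i=0$ and $z_i=0$. Then

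$$\|z_i\|^2\le1-\epsilon,\qquad\frac1n\sum_ir_i^2\le\frac{\mathrm{Sq}(x)}{(1-\epsilon)^2}.\tag{6}$$

This costs $O(1)$ bits, since $\mathbb E\,|\ln\|X_i\||$ is bounded. Noisy copies of $z_i$ are then sent using the following form of the results of Li and El Gamal [11] and Li and Anantharam [12].

**Lemma 1.** *Let $f,g$ be positive densities on a Euclidean space. With shared randomness, a sender who knows $f$ can draw $Y\sim f$ so that the following hold.*

*(a) If both parties know $g$, then $Y$ has a prefix-free description of expected length at most $\Delta+2\log_2(\Delta+2)+2$, where $\Delta=\mathrm{KL}(f\|g)$ is measured in bits.*

*(b) Without knowing $g$, the sender can produce an $\ell$-bit label from which a receiver who knows $g$ recovers $Y$. The failure probability is at most $\mathbb E\min\{1,2^{-\ell}f(Y)/g(Y)\}$.*

### 3.2 Tight fusion frames

Orthogonal projections $\Pi_1,\dots,\Pi_n$ form a *tight fusion frame with redundancy $k$* if $\sum_i\Pi_i=kI$. For integer $k\le n$, one can take $k$ identities and $n-k$ zeros. Fractional redundancies are supplied by the following result.

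**Theorem 4 (Kruglyak, Rabanovich and Samoilenko [13]).** *If $n\ge5$ and $k$ is rational with $k(n-k)\ge n$, then $kI$ is a sum of $n$ orthogonal projections on some nonzero finite-dimensional complex Hilbert space.*

Viewing that space as real and taking direct sums gives frames in $\mathbb R^d$ for all multiples $d$ of a fixed integer.

### 3.3 Quantizing the projections

*Fusion Frame Compression* draws a shared uniform permutation $\sigma$ of the workers. Using Lemma 1(a), worker $i$ sends $Y_i=\Pi_{\sigma(i)}z_i+\xi_i$. Here $\xi_i$ is independent Gaussian noise on the range of $\Pi_{\sigma(i)}$, with variance $q/d$ per dimension. The output is

$$\mathcal C(x)=\frac1k\sum_ir_iY_i.$$

Identities and zeros give client sampling, and coordinate blocks give a version of the permutation compressor of [4].

**Theorem 5.** *Let $k$ be as in (3). If $k$ is an integer or $k(n-k)\ge n$, then*

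$$\lim_{d\to\infty}\Big(\frac{k\omega}{k\omega+1}\Big)^k\cdot4^{b^*_{\mathbb U}/d}=1.$$

*For every other $k$, if $n\ge4$, the lower bound (3) on $b^*_{\mathbb U}$ is asymptotically tight within a factor $1+4/n$.*

## 4 Compression with layers

Let $n\ge2$. For contractive compression, each worker sends a sequence of labels, and the server decodes as many as it needs. Layering against uncertain side information goes back to Heegard and Berger [14], and successive decoding for the CEO problem was studied by Chen and Berger [15]. The new issue is to guarantee that decoding never stalls, whatever the inputs.

### 4.1 Estimating the vectors

Let $G$ be the Gram matrix of $z_1,\dots,z_n$.

**Lemma 2.** *From $O(1)$ bits per worker, the server can compute a matrix $\Sigma\succ0$ with all $\Sigma_{ii}\le1$, such that $G\preceq\Sigma$ with probability at least $1-\epsilon$.*

Put $p_*=(1-\alpha)/(n\alpha)$, and let $\delta=p_*/T$ for a large integer $T$. A *layer* of worker $i$ is an independent sample from $z_i+\mathcal G(1/\delta)$. Suppose the server knows $p_i/\delta$ layers of worker $i$, and let $y_i$ be $\delta$ times their sum. The server forms

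$$P=\mathrm{diag}(p_i),\qquad K=(\Sigma^{-1}+P)^{-1},\qquad\hat z_i=\sum_lK_{il}y_l.\tag{7}$$

We will see that $K_{ii}$ bounds the error of $\hat z_i$. It therefore determines how long a label must be for the next layer of worker $i$ to be decodable.

### 4.2 Decoding the layers

For $p\in[0,p_*]$, let $\phi_p(t)=t/(1+pt)$ and define

$$a_p=\max\Big\{1,\frac{n\alpha}{1-n\alpha p}\Big\},\qquad c_p=\frac{n-a_p}{n-1},\qquad\theta(p)=\frac{\phi_p(a_p)+(n-1)\phi_p(c_p)}n.$$

The function $\theta$ is positive and continuous. Set $\vartheta_0=1$ and $\vartheta_t=\theta(t\delta)$ for $1\le t<T$.

> **Algorithm 1 (Layered Compression)**
>
> **Worker $i$.** Send $r_i$ and the bits of Lemma 2. For $t=0,\dots,T-1$, draw layer $t$ by Lemma 1(b) and send its label of $\lceil d\delta\vartheta_t/\ln4\rceil$ bits.
>
> **Server.** Layer $t$ of worker $i$ is decoded with $g$ equal to the density of $\hat z_i+\mathcal G(\vartheta_t+1/\delta)$. Update (7) after each decoding.
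> 1. Decode layer $0$ of every worker.
> 2. While $\lambda_{\max}(K)>n\alpha$, take the first $i$ with $p_i<p_*$ and $K_{ii}\le\theta(p_i)$, and decode its next layer.
> 3. Output the projection of $\frac1n\sum_ir_i\hat z_i$ onto the centered ball of radius $\frac1n\sum_ir_i$.

The next lemma shows that Step 2 is always possible.

**Lemma 3.** *Let $\Sigma\succ0$ have diagonal entries at most $1$, and let $0<p_l\le p_*$ for all $l$. If $\lambda_{\max}(K)>n\alpha$, then some $i$ satisfies $p_i<p_*$ and $K_{ii}\le\theta(p_i)$.*

**Theorem 6.** *For all $n\ge1$ and $\alpha\in(0,1)$,*

$$\limsup_{d\to\infty}\,\alpha\cdot4^{b^*_{\mathbb B}/d}\le e^{U_n(\alpha)},\qquad U_n(\alpha)=\int_\alpha^1\eta_n(s)\Big(\frac1\alpha-\frac2s+\frac\alpha{s^2}\Big)ds,$$

*and $e^{U_n(\alpha)}\le\frac{e^2}4e^{L_n(\alpha)}$. If $n=1$ or $\alpha\ge\frac12$, then $\alpha\cdot4^{b^*_{\mathbb B}/d}\to1$.*

These results carry over to the model of [3].

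**Corollary 7.** *Restrict the inputs to the unit ball, replace $\mathrm{Sq}(x)$ by $1$ in Definitions 2 and 3, and let $b$ be the expected length on the worst input. Then (2) and (3) hold up to a factor $1-o(1)$, and Theorems 5 and 6 hold as stated.*

# Appendix

## A Proofs for Section 2

### A.1 Proof of Theorem 3: UP for a general error profile

Step 1 is a Cramér–Rao argument; see [16] for its use with communication constraints. Step 2 is a form of the relation between information and estimation error [17]. Entropies are in nats, and we may assume $b<\infty$.

For $\rho<1$, define

$$S_i=\frac{\mathbb E[N_i\mid Z,M_i,W]}{1-\rho},\qquad J_i(\rho)=\mathbb E\|S_i\|^2.$$

**Step 1.** We claim that

$$I(Z;M\mid W)\ge\frac d2\ln(1+\rho j),\qquad\text{and}\qquad\sum_iJ_i(\rho)\ge j\quad\text{if }\rho<1.\tag{8}$$

Both inequalities are trivial if $\tau=0$. Otherwise, (4) implies that some multiple $Y$ of $\mathcal C(X)$ has finite second moment and satisfies $\mathbb E\langle Y,\bar X\rangle=s$. The infimum in (4) equals $s-s^2/\mathbb E\|Y\|^2$, so

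$$\mathbb E\|Y\|^2\le s+1/\tau=\rho+1/j.$$

The Gaussian vector $Z-(\rho/s)\bar X$ is uncorrelated with every $X_i$. It is therefore independent of $(X,W)$, and hence of $Y$. It follows that

$$\mathbb E\langle Y,Z\rangle=\rho,\qquad\mathbb E\langle Y,\bar N\rangle=u,\qquad\mathbb E\|Y-Z\|^2\le1/j.$$

The best multiple of $Y$ estimates $Z$ with error $\rho-\rho^2/\mathbb E\|Y\|^2\le\rho/(1+\rho j)$. The Gaussian rate–distortion bound now gives the first part of (8).

Given $(Z,W)$, the pairs $(N_i,M_i)$ are independent. Thus the $S_i$ are conditionally independent with mean zero, and $\mathbb E\|\sum_iS_i\|^2=\sum_iJ_i$. For the same reason, $(1-\rho)S_i=\mathbb E[N_i\mid Z,M,W]$. Since $Y-Z$ is a function of $(Z,M,W)$,

$$\mathbb E\Big\langle Y-Z,\sum_iS_i\Big\rangle=\frac1u\,\mathbb E\langle Y-Z,\bar N\rangle=1.$$

Cauchy–Schwarz gives the second part of (8).

**Step 2.** We claim that, at correlation $\rho_0$,

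$$H(M_i\mid Z,W)\ge\frac d2\int_{\rho_0}^1J_i(\rho)\,d\rho.\tag{9}$$

Assume $\rho_0<1$ and condition on $W$. Let $B$ be a Brownian motion with $B_t\sim\mathcal G(t)$. At correlation $\rho$, the pair $(Z,X_i)$ has the law of $(B_\rho,B_1)$. The message is the *same* function of $B_1$ for every $\rho$.

For a message $m$ of positive probability, let $h_m(t,z)=\Pr(M_i=m\mid B_t=z)$. This function is smooth and positive for $t<1$. Differentiating the Gaussian kernel gives

$$\nabla\ln h_m(t,z)=\frac d{1-t}\,\mathbb E[B_1-B_t\mid B_t=z,\,M_i=m].$$

The martingale $h_m(t,B_t)$ has quadratic variation $\frac1d\|\nabla h_m\|^2dt$. By Itô's formula,

$$-(h_m\ln h_m)(t,B_t)+\frac1{2d}\int_{\rho_0}^t\big(h_m\|\nabla\ln h_m\|^2\big)(\rho,B_\rho)\,d\rho$$

is a local martingale. It is nonnegative, so it is a supermartingale. Dropping its first term and letting $t\uparrow1$, we obtain

$$\mathbb E\big[-(h_m\ln h_m)(\rho_0,B_{\rho_0})\big]\ge\frac1{2d}\int_{\rho_0}^1\mathbb E\big[(h_m\|\nabla\ln h_m\|^2)(\rho,B_\rho)\big]d\rho.$$

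Summing over $m$ and averaging over $W$ proves (9).

**Step 3.** At correlation $\rho_0$, Kraft's inequality and conditional independence give

$$b\ln2\ge H(M\mid W)=I(Z;M\mid W)+\sum_iH(M_i\mid Z,W).$$

Substituting (8) and (9) proves (5). ∎

### A.2 Proof of Theorem 1: UP for biased compressions

Since $\mathbb E\,\mathrm{Sq}(X)=1$, the choices $\lambda\in\{0,1\}$ give (4) with $\tau=(1/\alpha-1/s)_+$. Taking $\rho_0=1$ yields $\alpha\cdot4^{b/d}\ge1$. This settles the cases $n=1$ and $\alpha\ge\frac12$.

Otherwise, use $s\in[1/n,1]$ as the variable, so that $u=(1-s)/(n-1)$ and $\rho=s-u$. For $\max\{\alpha,1/n\}<s<1$, we have $1+s\tau=s/\alpha$, and therefore

$$\frac{s-u}{(1+s\tau)(1+u\tau)}=\alpha\,\eta_n(s).\tag{10}$$

As a function of its starting point, the right side of (5) is

$$\Lambda(s)=\ln\frac{1+s\tau}{1+u\tau}+\frac n{n-1}\int_s^1\frac{\tau(t)}{1+u(t)\tau(t)}\,dt.$$

Here $\Lambda(1)=\ln(1/\alpha)$. Using $\tau'=s^{-2}$ and (10),

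$$-\Lambda'(s)=\frac{\tau+u\tau'}{1+u\tau}-\frac{\tau+s\tau'}{1+s\tau}=\frac{(s-u)(\tau^2-\tau')}{(1+s\tau)(1+u\tau)}=\eta_n(s)\Big(\frac1\alpha-\frac2s\Big).$$

Hence $\Lambda(\max\{2\alpha,1/n\})=\ln(1/\alpha)+L_n(\alpha)$. ∎

### A.3 Proof of Theorem 2: UP for unbiased compressions

Since $\mathbb E\,\mathrm{Var}(X)=(n-1)u$, the mean squared error is at most $V=\omega+\gamma(n-1)u$. By unbiasedness, the choice $\lambda=s/(s+V)$ has error at most $(1-\lambda)^2s+\lambda^2V=s/(1+s/V)$. Thus (4) holds with $\tau=1/V$, and $1/j=V+u=\omega+(1-\rho)/k$. Taking $\rho_0=0$ gives

$$\ln4^{b/d}\ge\int_0^1\frac{d\rho}{\omega+(1-\rho)/k}=k\ln\Big(1+\frac1{k\omega}\Big).\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Lemma 1: Sending noisy vectors

We recall the argument of [11, 12]. The parties share a Poisson process of points $(y,t)$, $t>0$, with Lebesgue intensity. Each point carries an independent uniform $\ell$-bit label. The sender selects the point minimizing $t/f(y)$.

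By the mapping theorem, its location $Y$ has density $f$, and the minimum is an independent standard exponential variable $E$. Given $(Y,E)$, the other points form a Poisson process on $\{t>Ef(y)\}$. Let $R$ be the rank of the selected point when all points are ordered by $t/g(y)$. Its own value is $Ef(Y)/g(Y)$, so

$$\mathbb E[R-1\mid Y]\le f(Y)/g(Y).$$

For (a), two applications of Jensen's inequality give $\mathbb E\log_2R\le\Delta+\mathbb E\log_2(1+g(Y)/f(Y))\le\Delta+1$. Send $R$ with the Elias delta code, whose length is at most $\log_2R+2\log_2(\log_2R+1)+1$.

For (b), the receiver takes the first point in this order that has the received label. Each of the $R-1$ earlier points has that label with probability $2^{-\ell}$. ∎

### B.2 Proof of Theorem 5: Optimality of Fusion Frame Compression

Suppose first that a frame with redundancy $k$ exists in $\mathbb R^d$. From $\sum_i\Pi_i=kI$ and $\Pi_i^2=\Pi_i$, we get

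$$\mathbb E\,\Pi_{\sigma(i)}=\frac knI,\qquad\mathbb E\,\Pi_{\sigma(i)}\Pi_{\sigma(l)}=\frac{k^2-k}{n(n-1)}I\quad(i\ne l).$$

In particular, $\mathcal C$ is unbiased.

**Variance.** With $v_i=x_i-\bar x$,

$$\mathcal C(x)-\bar x=\frac1k\sum_i\Pi_{\sigma(i)}v_i+\frac1k\sum_ir_i\xi_i,$$

and the two terms are uncorrelated. The first vanishes if $n=1$. Otherwise, since $\sum_iv_i=0$, its second moment is

$$\frac1{k^2}\Big(k-\frac{k^2-k}{n-1}\Big)\mathrm{Var}(x)=\frac{n-k}{k(n-1)}\mathrm{Var}(x)=\gamma\,\mathrm{Var}(x).$$

The rank $m_i$ of $\Pi_{\sigma(i)}$ has mean $kd/n$, so the second term has second moment $\frac q{kn}\sum_ir_i^2$. By (6), choosing $q=k\omega(1-\epsilon)^2$ puts $\mathcal C$ in $\mathbb U_n(\omega,\gamma)$.

**Bits.** Let $g$ be the centered Gaussian density on the range of $\Pi_{\sigma(i)}$, with variance $(1+q)/d$ per dimension. The divergence of worker $i$, in nats, is

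$$\frac{m_i}2\ln\Big(1+\frac1q\Big)+\frac{d\|\Pi_{\sigma(i)}z_i\|^2-m_i}{2(1+q)}.$$

The last term has nonpositive mean over $\sigma$. Lemma 1(a) therefore gives $b\le\frac{kd}2\log_2(1+1/q)+O(\log d)$. Letting $d\to\infty$ and then $\epsilon\to0$ matches Theorem 2.

**Other dimensions and redundancies.** For integer $k$, and for rational $k$ with $k(n-k)\ge n$, a frame exists after padding the vectors with $O(1)$ zeros. Deleting those coordinates from the output preserves unbiasedness and cannot increase the error.

For irrational $k$ in this range, choose a nearby rational redundancy in the range, with parameter $\gamma'\le\gamma+\epsilon$. Since $\mathrm{Var}\le\mathrm{Sq}$, we have $\mathbb U_n(\omega-\epsilon,\gamma')\subset\mathbb U_n(\omega,\gamma)$, and the claim follows by continuity.

Finally, let $n\ge4$, and let $k_-\le k_+$ be the roots of $k(n-k)=n$. If $k<k_-$, use redundancy $k'=k_-$, and if $k>k_+$, use $k'=n$. This decreases $\gamma$ and multiplies $k\ln(1+\frac1{k\omega})$ by at most

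$$\frac{k'}k\le k_-=\frac n{k_+}=\frac2{1+\sqrt{1-4/n}}\le1+\frac4n.\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Lemma 2: Sketching the Gram matrix

Take shared standard Gaussian vectors $g_1,\dots,g_m$. The average over $t$ of $\langle z_i,g_t\rangle\langle z_l,g_t\rangle$ has mean $G_{il}$ and variance at most $2/m$. Each factor is a centered Gaussian with variance at most $1$.

The workers send these factors, clipped and rounded to a finite grid. For a suitable $m$ and grid, depending only on $n$ and $\epsilon$, the resulting symmetric estimate satisfies $\|\hat G-G\|_{\rm op}<\epsilon/2$ with probability at least $1-\epsilon$. On this event, $\Sigma=\hat G+\frac\epsilon2I$ has all the required properties by (6). If this matrix is not positive definite or has a diagonal entry above $1$, use $\Sigma=I$ instead. ∎

### C.2 Proof of Lemma 3: Decoding never stalls

Let $Kv=\kappa v$, where $v\ne0$ and $\kappa=\lambda_{\max}(K)$. Put $Q=P^{-1}-K$. The Woodbury identity gives $Q^{-1}=P+P\Sigma P\succ0$. Moreover, $(Qv)_l=h_lv_l$ with $h_l=1/p_l-\kappa$.

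Choose $i$ maximizing $h_iv_i^2$. Then $0<v^\top Qv\le nh_iv_i^2$, so $h_i>0$ and we may rescale to $v_i=1$. Write $p=p_i$ and $h=h_i$. Define $h'$ by $nQ_{ii}=h+(n-1)h'$. Since $K_{ii}\le\kappa$, we have $h'\ge h$.

Let $w=\beta v+e_i/h'$, where $\beta=\frac1n(\frac1h-\frac1{h'})$. Then

$$w^\top Qw\le\beta\Big(n\beta h+\frac h{h'}\Big)+\frac1{h'}\Big(\beta h+\frac{Q_{ii}}{h'}\Big)=w_i,$$

because both parentheses equal $1$. Consequently,

$$p+p^2\ge(Q^{-1})_{ii}\ge2w_i-w^\top Qw\ge w_i=\frac1n\Big(\frac1h+\frac{n-1}{h'}\Big).$$

Define $a,c>-1/p$ by $1/h=p+p^2a$ and $1/h'=p+p^2c$. In these variables,

$$a+(n-1)c\le n,\qquad\kappa=\phi_p(a),\qquad nK_{ii}=\phi_p(a)+(n-1)\phi_p(c).\tag{11}$$

The function $\phi_p$ is increasing and concave on $(-1/p,\infty)$.

Suppose that $p=p_*$. Then $h_l\ge h$ for all $l$, so the choice of $i$ gives $v_l^2\le1$. Since $K\succeq\kappa vv^\top/\|v\|^2$, we get $nK_{ii}\ge\kappa$. By (11), $c\ge0$ and hence $a\le n$. Thus $\kappa\le\phi_{p_*}(n)=n\alpha$, a contradiction. So $p<p_*$.

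Next, apply the tangent inequalities for $\phi_p$ at $a_p$ and $c_p$. By (11), $(n-1)(c-c_p)\le a_p-a$, and so

$$n\big(K_{ii}-\theta(p)\big)\le\big(\phi_p'(a_p)-\phi_p'(c_p)\big)(a-a_p).$$

If $a_p=1$, then $c_p=1$ and the right side vanishes. Otherwise $\phi_p(a_p)=n\alpha<\kappa$, so $a>a_p>c_p$ and the right side is negative. ∎

### C.3 Proof of Theorem 6: Near optimality of Layered Compression

**The cases $n=1$ and $\alpha\ge\frac12$.** Take $\mathcal C\in\mathbb U_n(\omega,1)$ with $\omega=\alpha/(1-\alpha)$. Then $\mathbb E\|\mathcal C(x)\|^2\le(1+\omega)\mathrm{Sq}(x)$. Rescaling as in [1], we find

$$\mathbb E\|(1-\alpha)\mathcal C(x)-\bar x\|^2\le(1-\alpha)\mathrm{Sq}(x)+(2\alpha-1)\|\bar x\|^2\le\alpha\,\mathrm{Sq}(x).$$

Theorem 5 with $k=1$, together with Theorem 1, gives $\alpha\cdot4^{b^*_{\mathbb B}/d}\to1$. Now let $n\ge2$, with any $\alpha\in(0,1)$.

**The ideal run.** Condition on a matrix $\Sigma\succeq G$, and suppose the server is given the correct layer at every step. The order of the steps depends only on $\Sigma$, so it is independent of the layers. By Lemma 3, the run ends after at most $nT$ steps with $K\preceq n\alpha I$.

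At every step, the $y_l$ are independent with laws $p_lz_l+\mathcal G(p_l)$, and $I-KP=K\Sigma^{-1}$. Hence, for $w\in\mathbb R^n$,

$$\mathbb E\Big\|\sum_iw_i(z_i-\hat z_i)\Big\|^2=w^\top K(\Sigma^{-1}G\Sigma^{-1}+P)Kw\le w^\top Kw.\tag{12}$$

Taking $w_i=r_i/n$ bounds the final error by $\frac\alpha n\sum_ir_i^2$. The ball in Step 3 contains $\bar x$, so projection cannot increase this error.

**Decoding failures.** When layer $t$ of worker $i$ is decoded, we have $K_{ii}\le\vartheta_t$. For $t=0$, this follows from $K\preceq\Sigma$. Let $Y$ be that layer and $f$ its density. In the ideal run, $g$ is independent of the shared randomness used for $Y$, and

$$\frac2d\ln\frac{f(Y)}{g(Y)}=\ln(1+\delta\vartheta_t)+\left[\frac{\|Y-\hat z_i\|^2}{\vartheta_t+1/\delta}-\delta\|Y-z_i\|^2\right].$$

The bracket has nonpositive mean by (12). Any Gaussian vector $\zeta$ with scalar covariance has $\operatorname{var}\|\zeta\|^2\le\frac2d(\mathbb E\|\zeta\|^2)^2$, so the bracket has variance at most $8/d$.

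The label length $\ell$ satisfies $\frac2d\ln2^\ell\ge\delta\vartheta_t>\ln(1+\delta\vartheta_t)$. Chebyshev's inequality and Lemma 1(b) bound the failure probability by $O(1/d)$, uniformly in the inputs and in $\Sigma$. A union bound shows that the actual run equals the ideal run except with probability $O(1/d)$.

The squared error never exceeds $\frac4n\sum_ir_i^2$. Including the failure of Lemma 2 and using (6), the algorithm therefore belongs to $\mathbb B_n\big((\alpha+5\epsilon)/(1-\epsilon)^2\big)$ for large $d$.

**Bits.** As $d\to\infty$ and then $T\to\infty$, the quantity $\ln4^{b/d}$ tends to $n\int_0^{p_*}\theta(p)\,dp$. Put

$$\Phi(a,p)=\ln(1+pa)+(n-1)\ln(1+pc),\qquad c=\frac{n-a}{n-1}.$$

Then

$$\partial_p\Phi(a_p,p)=n\theta(p),\qquad-\partial_a\Phi=\frac{p^2(a-c)}{(1+pa)(1+pc)}.$$

Along the path $p\mapsto(a_p,p)$, the function $\Phi$ goes from $0$ to $\ln(1/\alpha)$. Where $a_p$ varies, substitute $a=ns$, $c=nu$ and $p=\tau/n$, with $\tau=1/\alpha-1/s$. By (10),

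$$n\int_0^{p_*}\theta(p)\,dp=\ln\frac1\alpha+\int_{\max\{\alpha,1/n\}}^1\alpha\,\eta_n(s)\,\tau^2\,ds=\ln\frac1\alpha+U_n(\alpha).$$

Since $U_n$ is continuous, running the algorithm with a slightly smaller $\alpha$ and letting $\epsilon\to0$ proves the upper bound.

**The gap.** Using $\eta_n\le1$ and substituting $s=\alpha t$,

$$U_n-L_n=\alpha\int_\alpha^1\eta_n\min\{\tau^2,s^{-2}\}\,ds\le\int_1^2\Big(1-\frac1t\Big)^2dt+\int_2^\infty\frac{dt}{t^2}=2-\ln4.$$

This corresponds to $(\log_2e-1)d<0.443d$ bits. ∎

### C.4 Proof of Corollary 7: Inputs in the unit ball

For the upper bounds, fix $r_i^2=1/(1-\epsilon)$ in both constructions. The length estimates above then hold for every input.

For the lower bounds, feed the compressor the projections $\tilde X_i$ of $X_i$ onto the unit ball. We have

$$\mathbb E\|X_i-\tilde X_i\|^2\le\mathbb E(\|X_i\|^2-1)^2=2/d.$$

Projection does not increase pairwise distances, so $\mathrm{Var}(\tilde X)\le\mathrm{Var}(X)$.

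In the contractive case, the root mean squared error relative to $\bar X$ is therefore at most $\sqrt\alpha+\sqrt{2/d}$. In the unbiased case, the output is the average of the $\tilde X_i$ plus noise that has mean zero given $X$ and second moment at most $V$. With $\lambda$ as in Section A.3, the root mean squared error is at most $\sqrt{sV/(s+V)}+\sqrt{2/d}$.

Since $s\ge1/n$ and $V\ge\omega$, condition (4) holds with continuous profiles that converge uniformly to those of Sections A.2 and A.3. Theorem 3 completes the proof. ∎
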